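# Minimax limits of pairwise inference for long-memory integer-valued trawl processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a long-memory trawl process can be estimated when its pairwise distributions are specified but its trawl function is not known to be monotone. We consider count-valued processes, observed at integer times, whose pairs are distributed as under the Gamma trawl with memory exponent $H\in(0,1)$. For the monotone model, Bennedsen, Lunde, Shephard and Veraart proved that the pairwise likelihood estimator converges at rate $n^{H/2-\epsilon}$ and conjectured the rate $n^{H/(1+H)}$. We show that both exponents are minimax once monotonicity is dropped. Over all continuous trawl functions with the given pairwise distributions, the minimax rate is $n^{H/2}$. Over those bounded by a sufficiently large multiple of $(1+|s|)^{-1-G}$, where $0<G\le H$, it is $n^{(H+G)/(2+2G)}$. For Poisson and negative binomial seeds, the pairwise likelihood estimator with at least two lags attains all these rates. In the first class we also find the exact local minimax constant under squared error. The lower bounds do not apply when monotonicity is imposed.

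## 1 Introduction

In this paper, we study the limits of inference based on pairs of observations from an integer-valued trawl (IVT) process. These processes (Barndorff-Nielsen et al., 2014) are obtained by moving a fixed set across a Lévy basis. Bennedsen et al. (2023), henceforth BLSV, estimate them by maximum composite likelihood (MCL) built from pairs. When the autocorrelations decay like $h^{-H}$ with $H\in(0,1)$, their Theorem 3.4 bounds the estimation error by $o_P(n^{-H/2+\epsilon})$. They conjecture a stable limit at the faster rate $n^{H/(1+H)}$.

A standard argument for pairwise likelihood is that only the bivariate distributions have to be correct (Varin et al., 2011; Xu and Reid, 2011). Indeed, the likelihood, moment equations and forecasts of BLSV depend on the trawl set only through its overlaps with its translates. Many non-monotone sets, which the general definition of Barndorff-Nielsen (2011) permits, have the same overlaps as a given monotone one. We ask how far the rates above can be improved by an estimator that remains valid for all of them.

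We make three contributions, all for count-valued seeds and the long-memory Gamma correlation structure. First, we find the minimax rate over a scale of classes of non-monotone trawl functions. The exponent proved by BLSV and the exponent they conjecture are the two ends of this scale. For Poisson and negative binomial seeds, the MCL estimator attains every rate on it without knowing the class. Second, for the Poisson seed with unknown intensity, we construct one fixed trawl function under which the MCL estimator has a non-trivial Gaussian limit at rate $n^{H/2}$. Third, we compute the exact local minimax constant in the largest class.

The closest earlier results are limit theorems. Doukhan et al. (2019) obtain stable and Gaussian limits for partial sums of trawl processes. Roueff et al. (2012) prove stable limits for bounded functionals of the infinite source Poisson process. Their normalization is the one in our upper bound for monotone trawls. Our constructions use the renewal-reward sequences of Taqqu and Levy (1986), together with the contrast between few and many long-lived sources in Mikosch et al. (2002). One factor of our constant is the variance constant of the best linear unbiased estimator of a mean (Adenstedt, 1974). The other comes from a duality argument in the spirit of Donoho and Liu (1991).

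More recently, Norlyk (2026) estimates trawl models from their first two moments alone, under short memory. Mastrilli (2025) and Herrera-Marín (2026) obtain minimax rates for structure factors and branching ratios of point processes. We know of no earlier lower bound over trawl processes with prescribed pairwise distributions.

Section 2 introduces the classes of trawl functions. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Integer-valued trawl processes

Consider a Poisson process on $[0,1]\times\mathbb R$ with constant intensity $\nu$, whose points carry independent sizes with law $\tilde\eta$. The Lévy basis $L$ assigns to a set the total size of the points in it. A trawl function $d:(-\infty,0]\to[0,1]$ defines
$$A=\{(x,s):s\le0,\ 0\le x<d(s)\},\qquad A_t=A+(0,t),\qquad X_t=L(A_t).$$
We observe $X_1,\dots,X_n$.

**Assumption 2.1.** *The law $\tilde\eta$ is a fixed probability distribution on $\{1,2,\dots\}$. The function $d$ is continuous and integrable.*

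The condition on $d$ is Assumption 2.2 of BLSV without monotonicity.

### 2.1 The pairwise distributions

The law of $(X_0,X_h)$ is determined by $\tilde\eta$, $\nu Leb(A)$ and $\nu Leb(A\cap A_h)$.

**Example 2.1** (Seeds). The Poisson seed has $\tilde\eta(1)=1$. The negative binomial seed has $\tilde\eta(y)=-\xi^y/(y\log(1-\xi))$ for some $\xi\in(0,1)$.

**Example 2.2** (Gamma trawl function). For $\theta=(\nu,H_\theta,\alpha)$, let $d_\theta(-s)=(1+s/\alpha)^{-1-H_\theta}$. Then $\nu Leb(A\cap A_h)$ equals
$$a_\theta(h)=\frac{\nu\alpha}{H_\theta}\Big(1+\frac h\alpha\Big)^{-H_\theta}.$$

### 2.2 Trawl functions with the same pairwise distributions

Let $\mathcal D_0(\theta)$ be the set of trawl functions satisfying Assumption 2.1 and
$$\nu Leb(A\cap A_h)=a_\theta(h),\qquad h=0,1,2,\dots$$
For $d\in\mathcal D_0(\theta)$, every pair of observations has exactly the law it has under $d_\theta$. For $G>0$ and a fixed $B<\infty$, put
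$$\mathcal D_G(\theta)=\{d\in\mathcal D_0(\theta):\ d(-s)\le B(1+s)^{-1-G}\text{ for all }s\ge0\}.$$

*Remark 2.1.* Let $d\in\mathcal D_G(\theta)$ with $G>0$. The mean number of points that affect $X$ both before time $0$ and after time $m$ is $O(m^{-G})$. Hence so is the strong mixing coefficient. When $G=H_\theta$, this is the mixing rate in Theorem 3.1 of BLSV.

*Remark 2.2.* The freedom in $\mathcal D_0(\theta)$ is specific to pairs. If triples of observations are also distributed as under $d_\theta$, then so is the whole sample; see the start of the Appendix.

## 3 Estimation of integer-valued trawl processes

We allow some parameters to be known. Let $V\neq\{0\}$ be the linear subspace of $\mathbb R^3$ in which $\theta$ may vary.

**Assumption 3.1** (Long memory). *The reference parameter is $\theta_0=(\nu_0,H,\alpha_0)$. The parameter space $\Theta\subset\theta_0+V$ is a compact convex subset of $(0,\infty)\times(0,1)\times(0,\infty)$. Relative to $\theta_0+V$, the set $\Theta_0$ is a compact neighbourhood of $\theta_0$ in the interior of $\Theta$.*

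We write $a=a_{\theta_0}$ and $\dot a_v=v'\partial_\theta a_\theta|_{\theta=\theta_0}$. The target is $c'\theta$, where $c\in\mathbb R^3$ is not orthogonal to $V$.

### 3.1 Pairwise composite likelihood

Let $f_k(\cdot,\cdot;\theta)$ be the probability mass function of $(X_0,X_k)$. For fixed $K$, the MCL estimator $\hat\theta^{CL}$ maximizes
$$l_{CL}(\theta)=\sum_{k=1}^K\sum_{t=1}^{n-k}\log f_k(X_t,X_{t+k};\theta)$$
over $\Theta$. For the negative binomial seed, $\xi$ may be known. It may also be estimated jointly, over a compact subinterval of $(0,1)$ with the true value in its interior.

### 3.2 Minimax rates

For $0\le G\le H$, define
$$\mathcal P_G=\{(\theta,d):\theta\in\Theta_0,\ H_\theta\ge H,\ d\in\mathcal D_G(\theta)\},\qquad r_n=n^{-\frac{H+G}{2+2G}}.$$

**Theorem 3.1.** *Let Assumptions 2.1 and 3.1 hold, let $0\le G\le H$, and let $B$ be sufficiently large.*

*(i) For every size law $\tilde\eta$ there is a $\kappa>0$ such that*
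$$\liminf_{n\to\infty}\ \inf_{\hat\psi}\ \sup_{(\theta,d)\in\mathcal P_G}\mathbb P_{\theta,d}\big(|\hat\psi-c'\theta|\ge\kappa r_n\big)\ge\tfrac14,$$
*where the infimum is over all estimators based on $X_1,\dots,X_n$.*

*(ii) If the seed is Poisson or negative binomial and $K\ge2$, then*
$$\lim_{x\to\infty}\ \limsup_{n\to\infty}\ \sup_{(\theta,d)\in\mathcal P_G}\mathbb P_{\theta,d}\big(|\hat\theta^{CL}-\theta|>xr_n\big)=0.$$

*Remark 3.1.* For $G=0$ we have $r_n=n^{-H/2}$, and for $G=H$ we have $r_n=n^{-H/(1+H)}$. Since $d_{\theta_0}\in\mathcal D_H(\theta_0)$, part (ii) gives the rate conjectured by BLSV as an upper bound in their own model. Part (i) shows that no estimator improves on it uniformly over trawl processes with the same pairwise distributions and mixing rate.

The mechanism is as follows. Under a non-monotone trawl, a point can be visible at a fraction $p$ of the times in a long stretch. Its contribution to the overlap is then of order $p$ at short lags and $p^2$ at long lags. A change of $\theta$ can therefore be stored in long-lived points that are too rare to appear in the sample.

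The least favourable trawl functions depend on $n$. A single function already slows down the MCL estimator.

**Proposition 3.1.** *Let Assumption 3.1 hold, let the seed be Poisson, let $V$ contain the $\nu$-axis, and let $K\ge2$. There are $d\in\mathcal D_0(\theta_0)$ and a vector $u\ne0$ such that, under $(\theta_0,d)$,*
$$n^{H/2}(\hat\theta^{CL}-\theta_0)\xrightarrow{d}uZ,\qquad Z\sim N(0,1).$$

### 3.3 The minimax constant

For a finite set $S\subset\mathbb Z$, let $\gamma_S(h)=|S\cap(S+h)|$. For a finitely supported sequence $\omega=(\omega_h)_{h\ge0}$, put
$$\|\omega\|_*=\sup_{S\ne\emptyset}\frac{|\sum_h\omega_h\gamma_S(h)|}{|S|}.$$
Define
$$\Lambda(c)=\inf\Big\{\|\omega\|_*:\ \sum_h\omega_h\dot a_v(h)=c'v\text{ for all }v\in V\Big\},\qquad W_H=\frac{\Gamma(1+H)\,\Gamma(\frac{1-H}2)}{\Gamma(\frac{1+H}2)}.\tag{3.1}$$
The local minimax risk is
$$R_n(T)=\inf_{\hat\psi}\ \sup\Big\{\mathbb E_{\theta,d}(\hat\psi-c'\theta)^2:\ \theta\in\Theta,\ |\theta-\theta_0|\le Ta(n)^{1/2},\ d\in\mathcal D_0(\theta)\Big\}.$$

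**Theorem 3.2.** *Let Assumptions 2.1 and 3.1 hold. Then $0<\Lambda(c)<\infty$ and, for every size law $\tilde\eta$,*
$$\lim_{T\to\infty}\liminf_{n\to\infty}\frac{R_n(T)}{a(n)}=\lim_{T\to\infty}\limsup_{n\to\infty}\frac{R_n(T)}{a(n)}=W_H\,\Lambda(c)^2.$$

*Remark 3.2.* The constant is approached by the local estimators (A.7), which are centred at $\theta_0$. They are linear in weighted frequencies of zeros and of pairs of zeros, and they do not use $\tilde\eta$.

**Example 3.1** (Unknown intensity). Let the seed be Poisson and let only $\nu$ be unknown, as in Theorem 3.5 of BLSV. Then $\Lambda=1/Leb(A)$. Weights supported at $h=0$ give the upper bound, and (A.2) applied to $a$ gives the lower bound. For every $d\in\mathcal D_0(\theta_0)$, the moment estimator $\bar X_n/Leb(A)$ has variance asymptotic to
$$\frac{2}{(1-H)(2-H)}\,\Lambda^2a(n).$$
At $H=1/2$ the leading factor is $2.667$, while $W_H=2.622$. No estimator can then reduce the asymptotic worst-case root mean squared error of the moment estimator by as much as $1\%$.

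## 4 Conclusion

We have found the minimax rates for count-valued trawl processes with the pairwise distributions of a long-memory Gamma trawl, and the exact constant when no envelope is imposed. For Poisson and negative binomial seeds, the MCL estimator is rate optimal throughout. A uniformly faster estimator must rely on more than the pairwise distributions and the mixing rate.

Our least favourable trawl functions oscillate between observation times, so the lower bounds say nothing against estimators that exploit monotonicity. We have not treated the limit law in the conjecture of BLSV, the constant for $G>0$, or seeds taking negative values.

## A Mathematical proofs

We begin with a discrete representation of the sampled process. Constants $C$ may change from line to line and never depend on $n$.

**Patterns.** The *pattern* of a point $(x,s)$ is $\{t\in\mathbb Z:(x,s)\in A_t\}$. It is finite for almost every point. Let $\mu(S)$ be the mean number of points with pattern $S\ne\emptyset$. Then
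$$X_t=\sum_{S\ni t}\sum_{y\ge1}y\,N(S,y),$$
where the $N(S,y)$ are independent Poisson variables with means $\mu(S)\tilde\eta(y)$.

The pattern measure $\mu$ is translation invariant. It is therefore determined by its values, called *rates*, on the *shapes*, which are the patterns with minimum $0$. We write $|\mu|$ for the sum of the rates and $\operatorname{wd}S=\max S-\min S+1$ for the width. The *covariogram* of $\mu$ is
$$\gamma_\mu(h)=\sum_{\text{shapes}}\mu(S)\gamma_S(h)=\mu\{S:0,h\in S\}=\nu Leb(A\cap A_h).$$
By coupling Poisson variables, the total variation distance between the samples generated by $\mu$ and $\mu'$ is at most
$$\sum_{S\cap[1,n]\ne\emptyset}|\mu(S)-\mu'(S)|\le\sum_{\text{shapes}}(n+\operatorname{wd}S)\,|\mu(S)-\mu'(S)|.\tag{A.1}$$

**Intervals.** For a sequence $q$ tending to zero, put $q''(\ell)=q(\ell-1)-2q(\ell)+q(\ell+1)$ and $\|q\|_1=\sum_{\ell\ge1}\ell|q''(\ell)|$. If $\|q\|_1<\infty$, then
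$$q(h)=\sum_\ell q''(\ell)(\ell-h)_+,\qquad\text{so}\qquad\Big|\sum_h\omega_hq(h)\Big|\le\|\omega\|_*\|q\|_1.\tag{A.2}$$
If also $q''\ge0$, then $\|q\|_1=q(0)$, and $q$ is the covariogram of intervals with rate $q''(\ell)$ at length $\ell$.

Under $d_\theta$ all patterns are intervals, with rates
$$w_\theta(\ell)=a_\theta''(\ell)=\frac{\nu(1+H_\theta)}\alpha\int_{-1}^1(1-|u|)\Big(1+\frac{\ell+u}\alpha\Big)^{-2-H_\theta}du.$$
With $w=w_{\theta_0}$, this formula gives
$$w(\ell)\sim H(1+H)\frac{a(\ell)}{\ell^2},\qquad|\partial_\theta^jw_\theta(\ell)|\le Cw_\theta(\ell)\log^2(2\ell),\quad j=1,2.\tag{A.3}$$
In particular, $w_\theta(\ell)/w(\ell)\to1$ uniformly over $\ell\le n^2$ whenever $|\theta-\theta_0|$ is polynomially small in $n$.

The probabilities that one, two or three given observations vanish determine $\mu\{S:r,t\in S,\ s\notin S\}$ by inclusion–exclusion. If this is zero for all $r<s<t$, then all patterns are intervals, with rates $\gamma_\mu''$. This proves Remark 2.2.

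**Dilution.** Let $\Xi\subset\mathbb Z$ be a stationary random set and put $\zeta(h)=\mathbb P(0,h\in\Xi)$. Take intervals with covariogram $b$, which we call *carriers*, and intersect each with an independent copy of $\Xi$. The non-empty intersections form a pattern measure with covariogram $b\zeta$. We shall use
$$\tau_\ell(h)=(1-h/\ell)_+,\qquad\bar\tau_\ell=\ell^{-1}\sum_{\ell<k\le2\ell}\tau_k.$$

**Identification.** The map $\theta\mapsto(a_\theta(0),a_\theta(1),a_\theta(2))$ and its derivative are injective. To see this, note that $\partial_h\log a_\theta(h)=-H_\theta/(\alpha+h)$. A difference of two such functions is a linear function of $h$ divided by a positive quadratic, and so is a directional derivative in $\theta$. By Rolle's theorem, a failure of injectivity would give this linear function two zeros, so that it vanishes identically. This determines $(H_\theta,\alpha)$, and then $\nu$.

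The next three lemmas are used for both theorems.

**Lemma A.1.** *There are $\epsilon_0>0$ and $C$ with the following property for all $\theta\in\Theta$. Let $\mu$ have covariogram $a_\theta$. Suppose that $\mu$ is the sum of intervals with rates $0\le\tilde w\le(1+\epsilon_0)w_\theta$ and a pattern measure $\sigma$ with $|\sigma|\le\epsilon_0$. Then $\mu$ is the pattern measure of some $d\in\mathcal D_0(\theta)$. If the shapes of $\sigma$ have width at most $\ell$, then*
$$d(-s)\le C(1+s)^{-1-H_\theta}+C|\sigma|1\{s\le\ell\}.$$

*Proof.* Choose $\epsilon>0$ with $\int_0^1d_\theta(-s)ds\le1-4\epsilon$ on $\Theta$. Let $\chi$ be a continuous probability density that vanishes outside $(0,1-\epsilon)$ and is bounded by $1/(1-2\epsilon)$.

List the shapes of $\sigma$ as $S_1,S_2,\dots$, with rates $\sigma_j>0$, and put $t_j=\sum_{i\ge j}\sigma_i$. Since $\sum_j\sigma_j/\sqrt{t_j}\le2\sqrt{t_1}$, the interval $(1-\epsilon,1)$ contains disjoint open intervals of lengths $\epsilon\sigma_j/(2\sqrt{t_1t_j})$. Let $\chi_j$ be the tent function on the $j$th of them with integral $\sigma_j$. Its height is $4\sqrt{t_1t_j}/\epsilon$. For integers $k\ge0$ and $u\in[0,1)$, set
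$$\nu\,d(-k-u)=\chi(u)\sum_{\ell>k}\tilde w(\ell)+\sum_j\chi_j(u)1\{k\in S_j\}.$$

The series converges uniformly, and all terms vanish at both ends of $[0,1]$. Hence $d$ is continuous. The point $(x,-u)$ has pattern $\{k\ge0:x<d(-k-u)\}$, so integration over $x$ and $u$ gives the rates of $\mu$. Finally, $\sum_{\ell>k}w_\theta(\ell)=\nu\int_k^{k+1}d_\theta(-s)ds$. This gives the stated bound, and it gives $d\le1$ when $\epsilon_0$ is small. ∎

The second lemma stores a small covariogram where the sample is unlikely to see it.

**Lemma A.2.** *Fix $G\in[0,H]$ and put $\ell_n=\lceil n^{1/(1+G)}\rceil$. Let $q$ tend to zero and satisfy $0\le q''\le\epsilon w1_{[1,n]}$ and $q(0)\le\kappa r_n$. Then $q=\gamma_\sigma+e$, where $\sigma$ is a pattern measure on shapes of width at most $2\ell_n$ and*
$$|\sigma|\le C\kappa/n,\qquad|e''|\le C(\epsilon+\kappa)w1_{[1,2n]},\qquad\sum_\ell|e''(\ell)|\le C\kappa/n.$$
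*The constant $C$ does not depend on $q$, $\epsilon$ or $\kappa$.*

*Proof.* Assume $q\ne0$. Put $p=\frac12\ell_n^{-(H-G)/2}$, so that
$$\frac{r_n}{p\ell_n}\le\frac Cn,\qquad pr_n\le C\ell_n^{-H}.$$
Partition $\mathbb Z$ by a stationary renewal process whose block lengths have law proportional to $q''$. The sites $0$ and $h$ share a block with probability $q(h)/q(0)$. Form $\Xi$ by keeping each block independently with probability $p$. Then $\zeta=p^2+p(1-p)q/q(0)$.

Write $\bar\tau=\bar\tau_{\ell_n}$, and let $\sigma$ arise by diluting carriers with covariogram $q(0)\bar\tau/(p(1-p))$. Then $|\sigma|\le2q(0)/(p\ell_n)\le C\kappa/n$, and
$$e=(1-\bar\tau)q-\frac p{1-p}q(0)\bar\tau.$$
The second difference of the last term is supported on $(\ell_n,2\ell_n]$ and is bounded by $2pq(0)/\ell_n^2$. It therefore satisfies both bounds claimed for $e''$.

For the first term, write $\nabla q(\ell)=q(\ell)-q(\ell-1)$ and use
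$$(fq)''(\ell)=f(\ell)q''(\ell)+f''(\ell)q(\ell)+\nabla f(\ell)\nabla q(\ell)+\nabla f(\ell+1)\nabla q(\ell+1).\tag{A.4}$$
This gives
$$|((1-\bar\tau)q)''(\ell)|\le\min\Big(1,\frac\ell{\ell_n}\Big)q''(\ell)+\frac{2|\nabla q(\ell)|}{\ell_n}1\{\ell\le2\ell_n\}+\frac{q(\ell)}{\ell_n^2}1\{\ell_n<\ell\le2\ell_n\}.$$
Since $|\nabla q(\ell)|\le C\epsilon\ell^{-1-H}$ and $q(\ell)\le C\epsilon\ell^{-H}$, the right side is at most $C\epsilon w(\ell)$. Its sum over $\ell$ is at most $4q(0)/\ell_n\le C\kappa/n$. ∎

**Lemma A.3.** *Let $\gamma_\mu\le a_\theta$ for some $\theta\in\Theta$. Let $F_t=\phi_t(X_t,\dots,X_{t+K})$, where $|\phi_t(x)|\le(1+\max_ix_i)^\varrho$ and $\tilde\eta$ has a moment of order $2\varrho\ge0$. Let $k_t(S,y)$ be the expected change in $F_t$ when a point with pattern $S$ and size $y$ is added. Let $m_{st}$ be the $\mu$-measure of the patterns meeting both $[s,s+K]$ and $[t,t+K]$. Then $m_{st}\le Ca_\theta(|s-t|)$, and*
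$$|\operatorname{Cov}(F_s,F_t)|\le Cm_{st},\qquad\Big|\operatorname{Cov}(F_s,F_t)-\sum_{S,y}\mu(S)\tilde\eta(y)k_s(S,y)k_t(S,y)\Big|\le Cm_{st}^2.$$

*Proof.* The bound on $m_{st}$ is a union bound. Theorem 1.1 of Last and Penrose (2011) states that square-integrable Poisson functionals satisfy
$$\operatorname{Cov}(F,F')=\sum_{j\ge1}\frac1{j!}\langle\mathbb E\,\mathsf D^jF,\ \mathbb E\,\mathsf D^jF'\rangle.$$
Here $\mathsf D^j$ is the $j$-fold add-one-point difference, and the inner product uses the $j$th power of the intensity. In our case $\mathbb E\,\mathsf D^jF_t$ vanishes unless all $j$ patterns meet $[t,t+K]$. It is bounded by $C2^j\prod_{i\le j}(1+y_i)^\varrho$. The $j$th term is thus at most $C(Cm_{st})^j/j!$ in absolute value, and $m_{st}$ is bounded. ∎

*Proof of Theorem 3.1(i).* Choose a unit vector $v\in V$ with $c'v\ne0$ and non-negative $H$-coordinate. Put $\theta_1=\theta_0+\kappa r_nv$ and $w_i=w_{\theta_i}$. For $i=0,1$, define $q_i$ by
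$$q_i''=(w_i-w_0\wedge w_1)1_{[1,n]}.$$
By (A.3), $q_i''\le o(1)w$ and $q_i(0)\le C\kappa r_n$. Write $q_i=\gamma_{\sigma_i}+e_i$ as in Lemma A.2. Let $\mu_i$ be the sum of $\sigma_i$ and intervals with rates $w_i-q_i''+e_i''$. Its covariogram is $a_{\theta_i}$.

For small $\kappa$ and large $n$, these rates lie between $0$ and $(1+\epsilon_0)w_i$. Moreover, $|\sigma_i|\le C\ell_n^{-1-G}$. Lemma A.1 therefore realizes $\mu_i$ by some $d_i\in\mathcal D_G(\theta_i)$, provided $B$ is large enough.

By (A.1), both samples are within total variation distance $C\kappa+O(n^{-H})$ of the sample generated by intervals with rates $(w_0\wedge w_1)1_{[1,n]}$. For small $\kappa$, their mutual distance is eventually at most $1/2$. Every estimator then errs by at least $\kappa|c'v|r_n/2$ with probability at least $1/4$ under one of the two models. ∎

*Proof of Theorem 3.1(ii).* We first show that, for $\phi_t=\phi$ as in Lemma A.3,
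$$\frac1n\sum_{t\le n-K}(F_t-\mathbb EF_t)=O_P(r_n)\tag{A.5}$$
uniformly over $\mathcal P_G$ and over such $\phi$. For $G=0$, Lemma A.3 bounds the variance by $Cn^{-H}$.

Let $G>0$. A point $(x,s)$ with $s\in(-1,0]$ and width greater than an integer $k$ is visible at some time $t\ge k$. Hence $x\le Bk^{-1-G}$, and the shapes of width greater than $k$ have total rate at most $Ck^{-1-G}$. A shape of width at most $2k$ satisfies $|S|^2=\sum_{|h|<2k}\gamma_S(h)$. The Cauchy–Schwarz inequality now gives
$$\sum_{\text{shapes}:\ k<\operatorname{wd}S\le2k}\mu(S)|S|\le C\big(k^{-1-G}k^{1-H}\big)^{1/2}=Ck^{-(H+G)/2}.$$

Fix $\lambda\ge1$, put $k=\lceil\lambda n^{1/(1+G)}\rceil$, and delete all patterns of width greater than $k$. By (A.1), the sample changes with probability at most $C(nk^{-1-G}+k^{-G})\le C\lambda^{-G}$.

Summing the last display over dyadic scales shows that the mean number of deleted points meeting a given window is at most $Cr_n$. These points are independent of the others, and their sizes have all moments. The deletion therefore changes $\mathbb EF_t$ by at most $Cr_n$.

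After the deletion, $m_{st}=0$ for $|s-t|>k+K$. The variance of the average is then at most $Ck^{1-H}/n\le C\lambda^{1-H}r_n^2$. Since $\lambda$ is arbitrary, (A.5) follows.

Now include $\xi$ in the parameter if it is estimated. Each $f_k(x,x';\theta)$ is a sum of $1+\min(x,x')$ products of three Poisson or negative binomial probabilities (BLSV, Proposition 3.1). The logarithm of each product and its first three derivatives are bounded by a polynomial in $x+x'$, uniformly over the parameter space. The same is therefore true of $\log f_k$. By (A.5) and a finite-net argument, $n^{-1}l_{CL}$ and its Hessian converge in probability to their population versions, uniformly in the argument and over $\mathcal P_G$.

The pairwise laws at lags $1$ and $2$ determine
$$\mathbb P(X_0=0)=e^{-a_\theta(0)},\qquad\mathbb P(X_0=X_k=0)=e^{a_\theta(k)-2a_\theta(0)},\qquad\mathbb P(X_0=1)=a_\theta(0)\tilde\eta(1)e^{-a_\theta(0)}.$$
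For the negative binomial seed, $1/\tilde\eta(1)=\sum_{j\ge0}\xi^j/(j+1)$ has a positive derivative. By the identification property, the population criterion has the true parameter as its unique maximizer, and its Hessian there is non-singular. Compactness gives uniform consistency. A Taylor expansion, with (A.5) applied to the score, completes the proof. ∎

*Proof of Proposition 3.1.* Put $p_\ell=\ell^{-3H/4}$. For each $\ell>\ell_0$, replace the intervals of length $\ell$ by carriers of that length with rate $w(\ell)/p_\ell^2$. Keep each site of such a carrier independently with probability $p_\ell$. The covariogram is unchanged at lags $h\ge1$. At lag $0$ it grows by $\sum_{\ell>\ell_0}\ell w(\ell)(p_\ell^{-1}-1)$, and we subtract this amount from the rate of singletons. Both this sum and $\sum_{\ell>\ell_0}w(\ell)p_\ell^{-2}$ tend to zero as $\ell_0\to\infty$. For large $\ell_0$, Lemma A.1 therefore gives $d\in\mathcal D_0(\theta_0)$.

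Let $\phi_k$ be the score of $f_k$ at $\theta_0$, and put $\beta_k=\mathbb E\phi_k(X_0+1,X_k)$. By symmetry of $f_k$, the first-order kernel of
$$\phi_k(X_t,X_{t+k})-\beta_k(X_t+X_{t+k})$$
is a constant times $1\{t,t+k\in S\}$. By Lemma A.3, the covariance of these variables at a large lag $h$ is
$$O\Big(\sum_{\ell>h}\ell w(\ell)p_\ell^2+h^{-2H}\Big)=o(h^{-H}).$$
Hence the composite score equals $2(\sum_k\beta_k)\sum_{t\le n}(X_t-a(0))+o_P(n^{1-H/2})$.

The sum $\sum_{t\le n}X_t$ is compound Poisson with positive jumps. Its variance is asymptotic to a positive multiple of $n^{2-H}$. Its third cumulant is
$$\sum_{r,s,t\le n}\mu\{S:r,s,t\in S\}\le Cn^{2-H}+Cn\sum_{h\le n}h^{1-7H/4}=o(n^{3-3H/2}),$$
so it is asymptotically normal. In view of the Taylor expansion in the previous proof, it remains to show that $\sum_k\beta_k\ne0$.

Let $U=L(A_0\setminus A_k)$. Up to an additive constant, the $\nu$-coordinate of $\phi_k(x,x')$ is $\nu_0^{-1}(x'+\mathbb E[U\mid X_0=x,X_k=x'])$. The conditional probability that $U=j$ is proportional to $\rho^j/(j!\,(x-j)!\,(x'-x+j)!)$ for a constant $\rho>0$. Raising $x$ by one multiplies this by $(x'-x+j)/(x+1-j)$, which increases in $j$. So the conditional mean is non-decreasing in $x$, and it equals $x$ when $x'=0$. The $\nu$-coordinate of every $\beta_k$ is therefore positive. ∎

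Theorem 3.2 requires a classical fact and two more lemmas. Put
$$\mathcal I(g)=\iint|x-y|^{-H}g(x)g(y)\,dx\,dy.$$
The kernel is positive definite, and the Beta$(\frac{1+H}2,\frac{1+H}2)$ density has constant potential $W_H$ on $[0,1]$ (Landkof, 1972, Chapters I–II). Consequently,
$$\inf\Big\{\mathcal I(g):\ g\in C[0,1],\ \int_0^1g=1\Big\}=W_H.\tag{A.6}$$
Truncating the Beta density shows that non-negative $g$ suffice.

The first lemma bounds a Fisher information by an effective resistance (compare Doyle and Snell, 1984).

**Lemma A.4.** *Let $Z_{jk}$ be independent Poisson variables, indexed by a fixed finite set of cells, with means $M\lambda_{jk}(1+o(1))$, where $\lambda_{jk}>0$ and $M\to\infty$. Fix a cell $(j_*,k_*)$ and put*
$$\mathcal C=\min\Big\{\sum\lambda_{jk}(F_k^+-F_j^-)^2:\ F^+_{k_*}-F^-_{j_*}=1\Big\}.$$
*The Fisher information about $\mathbb EZ_{j_*k_*}$ in the row and column sums is at most $(1+o(1))/(M\mathcal C)$.*

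*Proof.* Let $\mathcal M$ denote the margins. For an array $f$, put $U_f=\sum f_{jk}(Z_{jk}/\mathbb EZ_{jk}-1)$. The score in question is $\mathbb E[U_{1_*}\mid\mathcal M]$, where $1_*$ is the indicator of the fixed cell.

Let $f$ be an integer array with zero margins, and let $P$ be the mass function of $Z$. Then
$$\mathbb E\big[P(Z-f)/P(Z)\mid\mathcal M\big]=\mathbb P(Z+f\ge0\mid\mathcal M),$$
which is exponentially close to $1$ in $L^2$. The ratio is a fixed finite product of factors $(Z_{jk}-i)/\mathbb EZ_{jk}$ and $\mathbb EZ_{jk}/(Z_{jk}+i)$, with $i\ge1$ in the latter. It therefore equals $1+U_f+O(1/M)$ in $L^2$. Thus $\|\mathbb E[U_f\mid\mathcal M]\|_2=O(1/M)$. By linearity, this holds for every real array with zero margins.

Take a minimizer and put $f^*_{jk}=\lambda_{jk}(F_k^+-F_j^-)/\mathcal C$. The first-order conditions say that $f^*$ and $1_*$ have the same margins. So the $L^2$ norm of the score is at most $\|U_{f^*}\|_2+O(1/M)$. Finally, $\|U_{f^*}\|_2^2=(1+o(1))/(M\mathcal C)$. ∎

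**Lemma A.5.** *Let $\varphi(x)=H(1+H)x^{-2-H}$. For $J\ge3$, consider the cells with $j\ge0$ and $j+2\le k\le J+1$, and put*
$$\lambda_{jk}=J^{-2}\varphi\Big(\frac{k-j+1}J\Big)\quad(j\ge1,\ k\le J),\qquad\lambda_{0,J+1}=\int_1^J(x-1)\varphi(x)\,dx,$$
$$\lambda_{0k}=\lambda_{J+1-k,J+1}=J^{-1}\int_{k/J}^J\varphi(x)\,dx\quad(2\le k\le J).$$
*Let $\mathcal C_J$ be the quantity in Lemma A.4 for the cell $(0,J+1)$. Then $\liminf_{J\to\infty}\mathcal C_J\ge W_H$.*

*Proof.* Pass to a subsequence along which $\mathcal C_J$ converges to its lower limit, which we may assume finite. Choose minimizers with $F_0^-=0$, $F^+_{J+1}=1$ and all values in $[0,1]$. Regard $F^\pm$ as step functions, equal to $F^\pm_j$ on $((j-1)/J,j/J]$, to $0$ on the left of $[0,1]$ and to $1$ on its right. Undefined values are set to $0$.

The interior weights $\lambda_{j,j+2}$ are of order $J^H$, so $F^+(\cdot+2/J)-F^-\to0$ in $L^2$. Along a further subsequence, $F^+$ and $F^-$ have a common local weak limit $F$.

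We can write $\mathcal C_J$ as the integral of $(F^+(v)-F^-(u))^2$ against a non-negative kernel. This kernel converges to $\varphi(v-u)$ uniformly on compact subsets of $\{u<v,\ u<1,\ v>0\}$. By weak lower semicontinuity,
$$\lim\mathcal C_J\ge\mathcal E(F):=\iint_{u<v}(F(v)-F(u))^2\varphi(v-u)\,du\,dv.$$

The functional $\mathcal E$ is convex and translation invariant, so mollification does not increase it. A mollification $F_\epsilon$ has a continuous derivative, supported in $[-\epsilon,1+\epsilon]$, with integral one. Fubini's theorem and (A.6) give $\mathcal E(F_\epsilon)=\mathcal I(F_\epsilon')\ge(1+2\epsilon)^{-H}W_H$. Let $\epsilon\to0$. ∎

*Proof of Theorem 3.2.* By the identification property, the constraint in (3.1) can be met, so $\Lambda(c)<\infty$. By (A.2), $|c'v|\le\Lambda(c)\|\dot a_v\|_1$ for $v\in V$, so $\Lambda(c)>0$. Put $\delta=a(n)^{1/2}$, which is of order $n^{-H/2}$.

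*Step 1: the upper bound.* Let $\omega$ satisfy the constraint, and let $g$ be a continuous probability density on $[0,1]$. Put $g_t=g(t/n)/n$ for $1\le t\le n$, and $g_t=0$ otherwise. With $I_t=1\{X_t=0\}$, define
$$\phi_{h,t}=e^{2a(0)-a(h)}I_tI_{t+h}-e^{a(0)}(I_t+I_{t+h})+1,$$
$$\hat\psi=c'\theta_0+\sum_h\omega_h\sum_t(g_t\wedge g_{t+h})\,\phi_{h,t}.\tag{A.7}$$
The following estimates are uniform over $|\theta-\theta_0|\le T\delta$ and $d\in\mathcal D_0(\theta)$. We have $\mathbb E\phi_{h,t}=\dot a_{\theta-\theta_0}(h)+O(\delta^2)$ and $\sum_tg_t\wedge g_{t+h}\to1$. So the bias is $o(\delta)$.

For every size $y$, the first-order kernel of $\phi_{h,t}$ is
$$1\{t,t+h\in S\}+o(1)\big(1\{t\in S\}+1\{t+h\in S\}\big).$$
With $S_x=\{t\in S:g_t>x\}$, we have
$$\Big|\sum_h\omega_h\sum_t(g_t\wedge g_{t+h})1\{t,t+h\in S\}\Big|=\Big|\int_0^\infty\sum_h\omega_h\gamma_{S_x}(h)\,dx\Big|\le\|\omega\|_*\sum_{t\in S}g_t.$$
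Lemma A.3 with $\varrho=0$ now gives
$$\operatorname{Var}\hat\psi\le(\|\omega\|_*+o(1))^2\sum_{s,t}g_sg_ta_\theta(|s-t|)+\frac Cn\sum_{h=0}^na_\theta(h)^2=\big(\|\omega\|_*^2\,\mathcal I(g)+o(1)\big)\delta^2.$$
Minimizing over $\omega$ and $g$ proves the upper bound for every $T$.

*Step 2: a least favourable direction.* The function $\Lambda$ is a seminorm that vanishes on $V^\perp$. By the Hahn–Banach theorem, there is a $v\in V$ with $c'v=\Lambda(c)$ and $|\tilde c'v|\le\Lambda(\tilde c)$ for all $\tilde c$. Write $\dot a=\dot a_v$. Taking $\tilde c=\sum_h\omega_h\partial_\theta a_\theta(h)|_{\theta_0}$ shows that $|\sum_h\omega_h\dot a(h)|\le\|\omega\|_*$ for every $\omega$.

We claim that $\|(1-\tau_D)\dot a\|_1\to0$ as $D\to\infty$. For $q(h)=(\ell-h)_+$, the product $\tau_Dq$ is convex by (A.4). Hence $\|(1-\tau_D)q\|_1\le2\ell$, and this norm tends to zero for fixed $\ell$. The claim follows from (A.2) and dominated convergence.

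Fix $\epsilon\in(0,\frac12)$, $T$ and $J$. Then fix a small $\kappa>0$, and finally a large $D$. By the separation theorem, $(\dot a(h))_{h<D}$ lies in the closed symmetric convex hull of the vectors $(\gamma_S(h)/|S|)_{h<D}$. Those given by intervals span $\mathbb R^D$, so the hull contains a neighbourhood of $0$. There are therefore finitely many sets $S_i$, signs $s_i$ and weights $m_i>0$ such that
$$\dot a(h)=\sum_is_im_i\frac{\gamma_{S_i}(h)}{|S_i|}\quad(h<D),\qquad m:=\sum_im_i\le1+\epsilon.\tag{A.8}$$

*Step 3: the trawl functions.* Put $\theta_z=\theta_0+z\delta v$ for $|z|\le T$. Let $p=\delta^{3/2}$ and $R=\lceil n^{(9+H)/8}\rceil$. Then
$$\delta/p\to\infty,\qquad\delta^2/p\to0,\qquad p\delta R^H\to0,\qquad n\delta/(pR)\to0.\tag{A.9}$$
Every $o(1)$ below is uniform in $z$.

Define $\Xi_i$ as follows. Cut $\mathbb Z$ into blocks of length $D$, with a uniformly random phase. In each block, independently, select at most one of the translates of $S_i$ that meet it, each with probability $p/|S_i|$. Keep the part of that translate which lies in the block. This is possible once $p\le1/D$, and it gives
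$$\zeta_i=p^2+\tau_D\big(p\gamma_{S_i}/|S_i|-p^2\big).$$
Let $b$ be the covariogram of intervals with rates $w(\ell)1\{n/(2J)\le\ell\le Jn\}$. Use $\Xi_i$ to dilute carriers with covariogram
$$b_{i,z}=m_i\Big[\frac{1-\epsilon}{mp^2}\,b+\frac\delta p(T+s_iz)\,\bar\tau_R\Big].$$

The covariogram still to be supplied is $u_z=a_{\theta_z}-\sum_ib_{i,z}\zeta_i$. The sequence $b_{i,z}(\zeta_i-p^2)$ vanishes for $h\ge D$ and is $O(\delta^2/p+\delta)$. Also,
$$p^2\sum_ib_{i,z}''=(1-\epsilon)b''+O(p\delta R^H)\,w1_{(R,2R]}.$$
By (A.3) and (A.9), $u_z''=w_{\theta_z}$ beyond $2R$, and
$$(\epsilon-o(1))w\le u_z''\le(1+o(1))w\quad\text{on }[1,2R].\tag{A.10}$$

By (A.8),
$$u_z-u_0=a_{\theta_z}-a-z\delta\,\bar\tau_R\big[\tau_D\dot a+p\,\dot a(0)(1-\tau_D)\big].$$
The sequence $\bar\tau_R$ is linear on $[0,R]$ and tends to $1$ pointwise. Hence, for $\ell\le n$,
$$|u_z''-u_0''|(\ell)\le O(\delta^2)w(\ell)\log^2(2\ell)+T\delta\,|((1-\tau_D)\dot a)''(\ell)|+o(\delta)1\{\ell\le D\}.$$
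Put $\underline u=\min_zu_z''$, and define $q_z$ by $q_z''=(u_z''-\underline u)1_{[1,n]}$. Then $q_z''\le o(1)w$. If $D$ was chosen large enough, then also $q_z(0)\le\kappa n^{-H/2}$ for large $n$.

Apply Lemma A.2 with $G=0$ to write $q_z=\gamma_{\sigma_z}+e_z$. Let $\mu_z$ consist of the diluted carriers, the measure $\sigma_z$, and intervals with rates $u_z''-q_z''+e_z''$. Its covariogram is exactly $a_{\theta_z}$. For small $\kappa$, (A.10) places these rates between $0$ and $(1+\epsilon_0)w_{\theta_z}$. The carriers have total rate $O(p^{-2}n^{-1-H}+\delta/(pR))=o(1)$. Lemma A.1 therefore realizes $\mu_z$ by some $d_z\in\mathcal D_0(\theta_z)$.

*Step 4: reduction to the margins of a table.* Remove from $\mu_z$ the terms $\sigma_z$ and $e_z''$ and the undiluted intervals longer than $n$. Remove also the carriers longer than $R$ that have an endpoint in $[1,n]$. Call the resulting law of the sample $Q_z$. By (A.1) and (A.9), it is within total variation distance $C\kappa+o(1)$ of the law under $(\theta_z,d_z)$. Here $C$ does not depend on $D$. Under $Q_z$, the parameter $z$ affects only the numbers of carriers that contain $[0,n+1]$.

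Fix a type $i$, a phase and a size $y$, and consider the corresponding carriers that meet $[1,n]$. Move left endpoints below $0$ to $0$, and right endpoints above $n+1$ to $n+1$. Divide the possible endpoints into the groups
$$E_0=\{0\},\qquad E_j=\mathbb Z\cap\big((j-1)n/J,\ jn/J\big]\quad(1\le j\le J),\qquad E_{J+1}=\{n+1\}.$$
For $k\ge j+2$, split the intensity of endpoint pairs on $E_j\times E_k$ into its minimum over that set and a remainder. The remainders, and the carriers with $k<j+2$, do not depend on $z$.

Let $Z_{jk}$ count the carriers from the constant part. By (A.3), these independent Poisson variables have means $M\lambda_{jk}(1+o(1))$, with $\lambda_{jk}$ as in Lemma A.5 and
$$M=\frac{(1-\epsilon)m_i\tilde\eta(y)\delta^2}{mDp^2}.$$
Only $\mathbb EZ_{0,J+1}$ depends on $z$. Its derivative is $(1+o(1))s_im_i\tilde\eta(y)\delta/(Dp)$.

Given $Z$, all endpoints of these carriers are independent and uniform in their groups. So the joint law of the multiset of left endpoints and the multiset of right endpoints depends only on the margins of $Z$. For large $n$, each carrier has at most one endpoint in any block of length $D$. The two multisets therefore determine the collection of intersections of the carriers with each block. The dilution is independent across blocks and carriers. It follows that the contribution of these carriers to the sample can be simulated from the margins of $Z$, without knowing $z$.

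*Step 5: the information bound.* By Lemma A.4, the margins for one type, phase and size carry Fisher information about $z$ of at most
$$(1+o(1))\frac{m\,m_i\,\tilde\eta(y)}{(1-\epsilon)D\,\mathcal C_J}.$$
We use this bound for the sizes $y\le Y$. For the sizes above $Y$, we instead reveal the total count in the cell $(0,J+1)$ for each type and phase. This adds information $O(\sum_{y>Y}\tilde\eta(y))$, which is arbitrarily small for large $Y$. Summing over types, phases and sizes, $Q_z$ can be simulated from an experiment whose information is asymptotically at most
$$I=\frac{(1+\epsilon)^2}{(1-\epsilon)\,\mathcal C_J}+\epsilon.$$

Give $z$ the prior density $T^{-1}\cos^2(\pi z/(2T))$ on $[-T,T]$, whose information is $\pi^2/T^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error below by the reciprocal of the sum of the mean information and the prior information.

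An estimator $\hat\psi$ yields the estimator $(\hat\psi-c'\theta_0)/(\delta\Lambda(c))$ of $z$. Truncating it to $[-T,T]$ does not increase its loss and bounds that loss by $4T^2$. Therefore
$$\liminf_{n\to\infty}\frac{R_n(T|v|)}{\Lambda(c)^2a(n)}\ge\frac1{I+\pi^2/T^2}-4T^2C\kappa.$$
Let $\kappa\to0$ and then $\epsilon\to0$. Next let $J\to\infty$, using Lemma A.5, and finally let $T\to\infty$. The resulting lower bound is $W_H$, which matches Step 1. ∎
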